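\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mset}{\mathcal{M}_{\epsilon}}
\newcommand{\xtest}{X^{\mathrm{test}}}
\newcommand{\ytest}{Y^{\mathrm{test}}}
\newcommand{\vtest}{\widehat{V}^{\mathrm{test}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\newpar}[1]{\medskip\noindent\textbf{#1.}~}

\title{Few-shot Conformal Coverage from the\\ Smallest Leave-one-out Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

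\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the coverage theorem for meta conformal prediction, the few-shot method of Fisch, Schuster, Jaakkola and Barzilay. The method corrects a predicted score quantile using $n$ auxiliary tasks, and attains coverage $1-\epsilon$ on a new task that is exchangeable with them. The shortest complete proofs that we know of come from conformal risk control. They construct a second, ``oracle'' threshold from all $n+1$ tasks, and compare it with the one actually used. We show that this construction can be omitted. When each task is held out in turn, the smallest of the resulting corrections supplies all of the required coverage by its own definition. The theorem then follows, under its original hypotheses, by linearity of expectation. Applied to the largest correction, the same argument bounds the overcoverage by $1/(n+1)$ when there are no ties between tasks. This bound is sharp, and halves the earlier bound of $2/(n+1)$.
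\end{abstract}

\section{Introduction}
\label{sec:introduction}

A model that has seen only a handful of examples of a task will often be wrong, and those same examples are too few to tell us how often. \citet{fisch2021} address this by borrowing calibration data from related tasks. Their method, meta conformal prediction (meta CP), predicts a score threshold from the few examples of the target task, and then shifts it by a correction computed on $n$ auxiliary tasks. Their main theorem states that the resulting label set $\mset$ satisfies
\begin{equation}
\label{eq:valid}
\PP\big(\ytest \in \mset(\xtest)\big) \geq 1-\epsilon
\end{equation}
whenever the auxiliary tasks and the target task are exchangeable.

In this paper, we ask how little is needed to prove Eq.~\eqref{eq:valid}. The usual rank argument for conformal prediction does not apply directly, since each task contributes a whole distribution of scores. The now standard substitute is the argument of \citet{angelopoulos2024}. It defines an oracle correction that is allowed to see the target task, shows that the oracle is valid, and shows that the real correction is at least as large.

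Our proof uses only the real correction rule. Write $G_i(\lambda)$ for the coverage of task $i$ under correction $\lambda$. When task $j$ is held out, the rule returns a correction $\Lambda_j$ under which the coverages of the other tasks add up to at least $(n+1)(1-\epsilon)$. Now take the $j$ for which $\Lambda_j$ is \emph{smallest}. Coverage is nonnegative and grows with the correction, so
\begin{equation*}
\sum_{i=1}^{n+1} G_i(\Lambda_i) \;\geq\; \sum_{i\neq j} G_i(\Lambda_j) \;\geq\; (n+1)(1-\epsilon).
\end{equation*}
By exchangeability, each term on the left has expectation equal to the probability in Eq.~\eqref{eq:valid}. Apart from the trivial case in which every correction is infinite, this is the entire proof.

As an example, take $\epsilon = 1/2$ and three tasks whose $G_i$ are the uniform distribution functions on $[0,1]$, $[0,2]$ and $[0,4]$. The required total is $3/2$, and the corrections are $(\Lambda_1,\Lambda_2,\Lambda_3) = (2,2,1)$. The smallest, $\Lambda_3$, was chosen precisely so that tasks 1 and 2 would have total coverage $3/2$. When either of these two tasks is itself held out, it receives a correction that is no smaller. Together they therefore meet the requirement, whatever happens to task 3.

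Our contributions are:
\begin{itemize}[leftmargin=*]
\item A self-contained proof of the meta CP theorem at full strength, with no oracle threshold and no conditioning on the unordered collection of tasks.
\item A sharp overcoverage bound of $1/(n+1)$, obtained by reversing the argument, for both known and sampled score distributions.
\end{itemize}

\section{Related Work}
\label{sec:related}

\newpar{Conformal prediction across tasks}
Conformal prediction \citep{vovk2005} gives coverage at least $1-\epsilon$ for exchangeable examples, and at most $1-\epsilon+1/(n+1)$ in the absence of ties \citep{lei2018}. Versions for exchangeable tasks or groups were developed by \citet{fisch2021}, \citet{dunn2023} and \citet{lee2023}. Theorem~1 of \citet{lee2023} covers the sampled form of meta CP (\S\ref{sec:sampled}), and bounds its overcoverage by $2/(n+1)$. The same bound serves as the benchmark in the recent work of \citet{mallick2026}.

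\newpar{Conformal risk control}
\citet{angelopoulos2024} control the expectation of any monotone loss that is bounded above. Their Theorem~1, applied to the losses $1-G_i$, yields Eq.~\eqref{eq:valid}. Their oracle argument also underlies the extension by \citet{feldman2026} to other risk functionals. Closest to our work, \citet[\S1.1]{angelopoulos2026} recasts that argument as a stability statement, in which every leave-one-out threshold is compared with the oracle. We keep his leave-one-out averaging, and remove the oracle. We compare these proofs in \S\ref{sec:comparison}.

\newpar{Deterministic inequalities}
Reducing a guarantee under exchangeability to an inequality about a fixed sample is an established technique; see, e.g., the analysis of the jackknife+ by \citet{barber2021}. \citet[Lemma~3.1]{bai2026} show that a symmetric rule controls risk at level $\epsilon$ under all exchangeable laws exactly when its held-out losses sum to at most $(n+1)\epsilon$ on every sample. They also describe a route to conformal risk control through e-values. Bounding such a sum by inspecting one extreme index has a precedent in the lemma of \citet{harrison2012} on weighted $p$-values, which concerns scalar scores. Thus neither the reduction nor the statement of our Lemma~\ref{lemma:smallest} is new. What we believe to be new is its proof from the smallest leave-one-out correction, and the matching upper bound.

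\section{Background}
\label{sec:background}

We first recall the method of \citet{fisch2021}. We number the calibration tasks $T_1,\ldots,T_n$ and write $T_{n+1}$ for the target task; in their notation, $n = |\mathcal{I}_{\mathrm{cal}}|$ and the target is $T_{t+1}$. Throughout, $\beta := 1-\epsilon$, and task indices range over $1,\ldots,n+1$. Complete proofs are in Appendix~\ref{app:proofs}. They rely on none of the results cited above.

\subsection{Scores and predicted quantiles}

Meta CP uses two models, which are trained on a separate collection of tasks and then held fixed. Both adapt to a task $T_i$ through its $k$ support examples. The \emph{nonconformity measure} gives each candidate pair $(x,y)$ a score $\widehat{V}_i^{(x,y)} \in \mathbb{R}$, with lower scores for more plausible pairs. The \emph{quantile predictor} outputs a number $\widehat{Q}_i \in \mathbb{R}$. This is a guess at the $\beta$-quantile of $F_i$, the distribution function of the score of a new example from $T_i$. Neither model is assumed to be accurate.

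\subsection{Meta conformal prediction}

Given the functions $F_i$ of the calibration tasks, the method computes the correction
\begin{equation}
\label{eq:correction}
\Lambda := \inf\Big\{\lambda \in \mathbb{R} \colon \frac{1}{n+1}\sum_{i=1}^{n} F_i\big(\widehat{Q}_i+\lambda\big) \geq \beta\Big\},
\end{equation}
and predicts the set
\begin{equation}
\label{eq:set}
\mset(x) := \Big\{y \in \mathcal{Y} \colon \widehat{V}_{n+1}^{(x,y)} \leq \widehat{Q}_{n+1}+\Lambda\Big\}.
\end{equation}
As usual $\inf\emptyset = \infty$, in which case every label is kept, and we set $F_i(\infty) = 1$. The value $\Lambda=-\infty$ cannot occur, since $\beta>0$. Distribution functions are nondecreasing and right-continuous, so a real $\lambda$ satisfies the constraint in Eq.~\eqref{eq:correction} exactly when $\lambda \geq \Lambda$. In particular, $\Lambda$ is measurable, and it satisfies its own constraint whenever it is finite.

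\section{Leave-one-out Meta Calibration}
\label{sec:main}

Our argument has three steps:
\begin{enumerate}[leftmargin=*]
\item Let each task take a turn as the target, calibrated on the other $n$;
\item Bound the total coverage of these $n+1$ turns using the smallest correction;
\item Take expectations, under which all turns are alike.
\end{enumerate}
We state the hypotheses in \S\ref{sec:formulation} and the main result in \S\ref{sec:smallest}. The extensions in \S\ref{sec:largest} and \S\ref{sec:sampled} are not needed for the main result.

\subsection{Task formulation}
\label{sec:formulation}

As in \citet[Appendix~A.3]{fisch2021}, the value of a task determines both $\widehat{Q}_i$ and $F_i$. That is, $T_i$ includes its support examples, and $F_i$ is the score distribution given $T_i$. The test pair $(\xtest,\ytest)$ is a new example from the target task, which means that its score $\vtest$ satisfies
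\begin{equation}
\label{eq:fresh}
\PP\big(\vtest \leq v \mid T_1,\ldots,T_{n+1}\big) = F_{n+1}(v).
\end{equation}
If the two trained models are regarded as random, all statements are to be read conditionally on them, and can then be averaged.

\begin{definition}[Leave-one-out corrections]
The \emph{coverage function} of task $i$ is the distribution function $G_i(\lambda) := F_i(\widehat{Q}_i+\lambda)$, with $G_i(\infty)=1$. The \emph{leave-one-out correction} for task $j$ is
\begin{equation}
\label{eq:loo}
\Lambda_j := \inf\Big\{\lambda \in \mathbb{R} \colon \sum_{i\neq j} G_i(\lambda) \geq (n+1)\beta\Big\}.
\end{equation}
\end{definition}

This is just Eq.~\eqref{eq:correction} with task $j$ as the target, so $\Lambda_{n+1} = \Lambda$. The other $\Lambda_j$ appear only in the analysis, and the method never needs to know $F_{n+1}$.

\subsection{Coverage from the smallest correction}
\label{sec:smallest}

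The second step of the argument involves no randomness.

\begin{lemma}[Total held-out coverage]
\label{lemma:smallest}
For any distribution functions $G_1,\ldots,G_{n+1}$ and any $\beta\in(0,1)$, the corrections in Eq.~\eqref{eq:loo} satisfy $\sum_{i} G_i(\Lambda_i) \geq (n+1)\beta$.
\end{lemma}

Taking expectations gives the main theorem.

\begin{theorem}[Meta CP, \citealp{fisch2021}]
\label{thm:main}
Let $T_1,\ldots,T_{n+1}$ be exchangeable tasks. Then, whatever the nonconformity measure, the quantile predictor and the level $\epsilon\in(0,1)$, the set in Eq.~\eqref{eq:set} satisfies
\[
\PP\big(\ytest \in \mset(\xtest)\big) \geq 1-\epsilon.
\]
\end{theorem}

The tasks may be dependent, the $F_i$ may have atoms and flat stretches, and $n$ and $k$ are arbitrary. The coverage event is $\{\vtest \leq \widehat{Q}_{n+1}+\Lambda\}$, so this also proves the meta calibration lemma of \citet{fisch2021}.

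\begin{remark}
\label{remark:feasible}
The proof never uses the minimality of the infimum in Eq.~\eqref{eq:loo}. It applies word for word to any measurable rule that treats the calibration tasks symmetrically, and returns either $\infty$ or some $\lambda$ satisfying the constraint.
\end{remark}

\subsection{Overcoverage from the largest correction}
\label{sec:largest}

Inspecting the largest correction reverses the inequality. One expects to lose two units of total coverage in doing so: one for the held-out task, and one for a task whose $G_i$ jumps at the threshold. However, a jump only matters if that task's own correction is also largest, and then we can choose it as the held-out task. Only one unit is lost.

\begin{proposition}[Sharp overcoverage]
\label{prop:upper}
In the setting of Theorem~\ref{thm:main}, suppose that almost surely no two of $G_1,\ldots,G_{n+1}$ are discontinuous at the same point. Then
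\begin{equation}
\label{eq:upper}
\PP\big(\ytest \in \mset(\xtest)\big) \leq 1-\epsilon+\frac{1}{n+1}.
\end{equation}
For each $n \geq 1$, no constant smaller than $1/(n+1)$ works for all $\epsilon$.
\end{proposition}

\begin{remark}
Theorem~2 of \citet{angelopoulos2024} gives $2/(n+1)$ when the $G_i$ are i.i.d.\ and have probability zero of jumping at any fixed point. These hypotheses imply ours, because each $G_i$ has only countably many jumps. An arXiv version of that paper states, in its \S2.2, that the factor $2$ is necessary for general monotone losses. Proposition~\ref{prop:upper} shows that it is unnecessary for losses $1-G_i$ with $G_i$ a distribution function.
\end{remark}

\subsection{Calibrating with sampled scores}
\label{sec:sampled}

In applications, each $F_i$ is replaced by the empirical distribution of the scores of $m_i \geq 1$ extra examples. Let $R_i = (R_{i,1},\ldots,R_{i,m_i})$ list these scores, each with $\widehat{Q}_i$ subtracted. For the analysis, give the target task such a list too, with first entry $R_{n+1,1} = \vtest-\widehat{Q}_{n+1}$. Our deterministic inequalities hold for arbitrary distribution functions, so they apply to the empirical ones.

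\begin{proposition}[Sampled meta CP]
\label{prop:sampled}
Suppose that the lists $R_1,\ldots,R_{n+1}$ are exchangeable, and that the entries of $R_{n+1}$ are exchangeable given $m_{n+1}$ and $R_1,\ldots,R_n$. Then meta CP with empirical distribution functions satisfies Eq.~\eqref{eq:valid}. If almost surely no value appears in two different lists, it also satisfies Eq.~\eqref{eq:upper}.
\end{proposition}

The two exchangeability conditions hold, for example, when the tasks are exchangeable and each supplies the same number of conditionally independent new examples. They exclude sample sizes that are fixed and unequal. The lower bound is due to \citet[Theorem~1]{lee2023}, and the upper bound halves the slack in that theorem under the same assumptions.

\section{Comparison of Proofs}
\label{sec:comparison}

\newpar{The original argument}
\citet[Appendix~A.3]{fisch2021} condition on the unordered collection $E$ of tasks, and show that for each fixed $\lambda$,
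\begin{equation}
\label{eq:original}
\PP\big(\vtest \leq \widehat{Q}_{n+1}+\lambda \mid E\big) \geq \frac{1}{n+1}\sum_{i=1}^{n} G_i(\lambda).
\end{equation}
They then put $\lambda = \Lambda$. This step needs repair, because $\Lambda$ depends on which task is the target, and so is not determined by $E$. For instance, let $n=2$ and $\beta = 1/3$, and let the $G_i$ correspond to point masses at $0,1,1$ in uniformly random order. Then $E$ is constant, and $\Lambda$ is the smaller of the two calibration points. With $\lambda=\Lambda$, the left side of Eq.~\eqref{eq:original} is $1/3$. The right side is $2/3$ when the target is at $0$, and has mean $4/9$. The theorem itself is unaffected, and holds here with equality.

\newpar{The oracle argument}
In our notation, \citet{angelopoulos2024} handle this dependence by introducing
\[
\widetilde{\Lambda} := \inf\Big\{\lambda \colon \sum_{i=1}^{n+1} G_i(\lambda) \geq (n+1)\beta\Big\}.
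\]
They check that $\widetilde{\Lambda}$ is well defined, compare the two constraint sets to get $\widetilde{\Lambda}\leq\Lambda$, prove that $\widetilde{\Lambda}$ is valid by conditioning on $E$, and transfer validity to $\Lambda$ by monotonicity. \citet{angelopoulos2026} and \citet{feldman2026} replace the conditioning by an average over indices, but retain both the oracle and the comparison.

\newpar{The present argument}
The oracle proofs are already short, and we share with them the use of monotonicity and of one average over indices. What we save is the second calibration rule, together with the two facts that must be proved about it. Its role as a common lower bound is taken by $\min_j\Lambda_j$, which lies below every correction because it is their minimum, and gives enough coverage because it is one of them. The comparison $\widetilde{\Lambda}\leq\Lambda$ relies on the oracle being an infimum, whereas our proof needs only the least of finitely many numbers (Remark~\ref{remark:feasible}).

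\section{Conclusion}

The coverage guarantee of meta CP can be read off from the calibration rule itself, applied once with each task held out. The smallest of the resulting corrections shows that coverage is at least $1-\epsilon$. In the absence of ties between tasks, the largest shows that it is at most $1-\epsilon+1/(n+1)$. Calibrating on $n$ exchangeable tasks thus carries the same two-sided guarantee as calibrating on $n$ exchangeable examples.

\begin{thebibliography}{99}

\bibitem[Angelopoulos(2026)]{angelopoulos2026}
A.~N. Angelopoulos.
\newblock Conformal risk control for non-monotonic losses.
\newblock arXiv:2602.20151, 2026.

\bibitem[Angelopoulos et~al.(2024)]{angelopoulos2024}
A.~N. Angelopoulos, S.~Bates, A.~Fisch, L.~Lei, and T.~Schuster.
\newblock Conformal risk control.
\newblock In \emph{International Conference on Learning Representations}, 2024. arXiv:2208.02814.

\bibitem[Bai and Ramdas(2026)]{bai2026}
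T.~Bai and A.~Ramdas.
\newblock A uniform improvement to conformal risk control via a generalization of e-closure.
\newblock arXiv:2610.35821, 2026.

\bibitem[Barber et~al.(2021)]{barber2021}
R.~F. Barber, E.~J. Cand\`es, A.~Ramdas, and R.~J. Tibshirani.
\newblock Predictive inference with the jackknife+.
\newblock \emph{Annals of Statistics}, 49(1):486--507, 2021.

\bibitem[Dunn et~al.(2023)]{dunn2023}
R.~Dunn, L.~Wasserman, and A.~Ramdas.
\newblock Distribution-free prediction sets for two-layer hierarchical models.
\newblock \emph{Journal of the American Statistical Association}, 118(544):2491--2502, 2023.

\bibitem[Feldman et~al.(2026)]{feldman2026}
B.~Feldman, K.~Giesecke, and S.~Weber.
\newblock A complete characterization of risk functionals for conformal risk control.
\newblock arXiv:2612.14483, 2026.

\bibitem[Fisch et~al.(2021)]{fisch2021}
A.~Fisch, T.~Schuster, T.~Jaakkola, and R.~Barzilay.
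\newblock Few-shot conformal prediction with auxiliary tasks.
\newblock In \emph{International Conference on Machine Learning}, 2021. arXiv:2102.08898.

\bibitem[Harrison(2012)]{harrison2012}
M.~T. Harrison.
\newblock Conservative hypothesis tests and confidence intervals using importance sampling.
\newblock \emph{Biometrika}, 99(1):57--69, 2012.

\bibitem[Lee et~al.(2023)]{lee2023}
Y.~Lee, R.~F. Barber, and R.~Willett.
\newblock Distribution-free inference with hierarchical data.
\newblock arXiv:2306.06342, 2023.

\bibitem[Lei et~al.(2018)]{lei2018}
J.~Lei, M.~G'Sell, A.~Rinaldo, R.~J. Tibshirani, and L.~Wasserman.
\newblock Distribution-free predictive inference for regression.
\newblock \emph{Journal of the American Statistical Association}, 113(523):1094--1111, 2018.

\bibitem[Mallick et~al.(2026)]{mallick2026}
S.~Mallick, E.~Tchetgen~Tchetgen, E.~Dobriban, and Y.~Lee.
\newblock Generalized hierarchical conformal prediction.
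\newblock arXiv:2608.15500, 2026.

\bibitem[Vovk et~al.(2005)]{vovk2005}
V.~Vovk, A.~Gammerman, and G.~Shafer.
\newblock \emph{Algorithmic Learning in a Random World}.
\newblock Springer, 2005.

\end{thebibliography}

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lemma:smallest}}

\begin{proof}
Choose $j$ with $\Lambda_j$ smallest. If $\Lambda_j=\infty$, then every $G_i(\Lambda_i)$ equals $1$, and we are done. Otherwise,
\[
\sum_{i} G_i(\Lambda_i) \;\geq\; \sum_{i\neq j} G_i(\Lambda_j) \;\geq\; (n+1)\beta.
\]
The first inequality holds because the $G_i$ are nonnegative and nondecreasing. The second is the constraint in Eq.~\eqref{eq:loo}, which holds at $\Lambda_j$ by right-continuity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Swapping tasks $i$ and $n+1$ preserves the joint law of the tasks, and turns $G_{n+1}(\Lambda_{n+1})$ into $G_i(\Lambda_i)$. Using Eq.~\eqref{eq:fresh}, then this symmetry, and then Lemma~\ref{lemma:smallest}, we get
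\begin{equation}
\label{eq:average}
\PP\big(\ytest\in\mset(\xtest)\big)
= \EE\big[G_{n+1}(\Lambda_{n+1})\big]
= \frac{1}{n+1}\,\EE\Big[\sum_{i} G_i(\Lambda_i)\Big]
\geq \beta,
\end{equation}
which is the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

\begin{proof}
By the equalities in Eq.~\eqref{eq:average}, it is enough to show that any distribution functions $G_1,\ldots,G_{n+1}$, no two of which share a discontinuity, satisfy
\begin{equation}
\label{eq:total_upper}
\sum_{i} G_i(\Lambda_i) \leq (n+1)\beta+1.
\end{equation}
Let $\lambda^* := \max_i\Lambda_i$. If $\lambda^*=\infty$, then for some $j$ we have $\sum_{i\neq j}G_i(\lambda)<(n+1)\beta$ for all real $\lambda$. Letting $\lambda\to\infty$ gives $n\leq(n+1)\beta$, and Eq.~\eqref{eq:total_upper} follows because its left side is at most $n+1$.

Now suppose that $\lambda^*$ is finite. Among the indices $j$ with $\Lambda_j=\lambda^*$, at most one has $G_j$ discontinuous at $\lambda^*$. Let $j$ be that index if it exists, and any of these indices otherwise. For each $i\neq j$, either $\Lambda_i<\lambda^*$, or $\Lambda_i = \lambda^*$ and $G_i$ is continuous there. In both cases $G_i(\Lambda_i)\leq \lim_{\lambda\uparrow\lambda^*}G_i(\lambda)$. No $\lambda<\lambda^*=\Lambda_j$ satisfies the constraint in Eq.~\eqref{eq:loo}, so
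\[
\sum_{i\neq j} G_i(\Lambda_i) \;\leq\; \lim_{\lambda\uparrow\lambda^*}\sum_{i\neq j} G_i(\lambda) \;\leq\; (n+1)\beta.
\]
Adding $G_j(\Lambda_j)\leq 1$ proves Eq.~\eqref{eq:total_upper}.

For sharpness, let $G_i(\lambda)=\mathbf{1}\{r_i\leq\lambda\}$, where $(r_1,\ldots,r_{n+1})$ is a uniformly random permutation of $1,\ldots,n+1$. Fix $q\in\{1,\ldots,n\}$ and take $q-1<(n+1)\beta\leq q$. Then $\Lambda$ is the $q$th smallest of $r_1,\ldots,r_n$, and the target is covered exactly when $r_{n+1}\leq q$. The overcoverage is $q/(n+1)-\beta$, which tends to $1/(n+1)$ as $(n+1)\beta$ decreases to $q-1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sampled}}

\begin{proof}
Let $\widehat{G}_i(\lambda) := m_i^{-1}\sum_{l=1}^{m_i}\mathbf{1}\{R_{i,l}\leq\lambda\}$, and let $\widehat{\Lambda}_j$ be the corresponding corrections from Eq.~\eqref{eq:loo}. The method uses $\widehat{\Lambda}_{n+1}$, which is a function of $R_1,\ldots,R_n$. Given these lists and $m_{n+1}$, every entry of $R_{n+1}$ has the same probability of being at most $\widehat{\Lambda}_{n+1}$. Averaging over the entries, and then swapping lists as in the proof of Theorem~\ref{thm:main}, shows that the coverage is
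\[
\PP\big(R_{n+1,1}\leq\widehat{\Lambda}_{n+1}\big)
= \EE\big[\widehat{G}_{n+1}(\widehat{\Lambda}_{n+1})\big]
= \frac{1}{n+1}\,\EE\Big[\sum_{i}\widehat{G}_i(\widehat{\Lambda}_i)\Big].
\]
Lemma~\ref{lemma:smallest} now gives the lower bound. If no value appears in two different lists, then no two of the $\widehat{G}_i$ share a discontinuity, and Eq.~\eqref{eq:total_upper} gives the upper bound.
\end{proof}

\end{document}
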